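# On the Power of Re-scaling in Multi-Attempt Approximation of Customer Choice and Its Limits in Assortment Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A re-scaled $k$-attempt model gives each available option a score that is a polynomial of degree $k-1$ in the assortment, and then divides by the total score. We determine how large $k$ must be, in the worst case, to achieve total variation error $\varepsilon\le 1/50$ on every assortment of $n$ products when the coefficients are free real numbers. Write $L=\min\{\ln(1/\varepsilon),n\}$. For the class of all random utility models the answer is $\Theta(n^{1/3}L^{2/3})$, compared with $\Theta(\sqrt{nL})$ without re-scaling and $\Theta(n)$ with nonnegative coefficients. For mixed logit models in which every segment has no-purchase probability at least $\delta\le1/2$, the answer is $\Theta(\kappa)$, where $\kappa=\min\{L/\sqrt\delta,\,n^{1/3}L^{2/3}\}$. The lower bound also applies to decisions. For an absolute constant $c>0$ and worst-case demand and revenues in $[0,1]$, no ratio of polynomials of degree $c\kappa$ correctly orders all pairs of assortments whose expected revenues differ by more than $2\varepsilon$. Neither does a ratio of linear combinations of $e^{c\kappa}$ arbitrary features fixed in advance. These results concern representation, not estimation or running time.

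*Key words:* random utility; mixed logit; multi-attempt model; rational approximation; assortment optimization

## 1. Introduction

A firm that optimizes its assortment with a general-purpose solver needs a formula for demand. The formula should be accurate on every assortment, since the solver may select any of them. It should also have a fixed algebraic shape, so that business rules can be added as constraints. The exogenous demand model (Kök and Fisher 2007) has such a shape but permits only one substitution. The Markov chain model of Blanchet et al. (2016) permits many, but its choice probabilities come from a linear system that changes with the assortment.

Chung et al. (2016) propose two steps between these models. The first lets a customer make $k$ attempts. For a mixed logit in which every segment has no-purchase probability at least $\delta$, their Theorem 1 bounds the relative error by $(1-\delta)^k$. The second step re-scales the resulting probabilities so that they sum to one. They show that this is exact for the multinomial logit (MNL), that it greatly improves accuracy in experiments, and that it leads to a mixed integer linear fractional program. Two questions remain. How much can re-scaling achieve for a general choice model? And could another formula, with the same linear-fractional structure, achieve more?

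The closest result we know in choice modeling is due to Chierichetti et al. (2024). Using polynomial approximation of the AND function, they show that offer sets of size $\Theta(\sqrt n)$ are necessary and sufficient to determine a random utility model to constant accuracy.

The exponent $1/3$ comes from the theory of Boolean functions. Minsky and Papert (1969) exhibit a formula in disjunctive normal form (DNF) whose sign representation needs degree $\Omega(n^{1/3})$. Klivans and Servedio (2004) show that degree $O(n^{1/3}\log s)$ suffices for $s$ terms, and Razborov and Sherstov (2010) extend the lower bound to arbitrary features. O'Donnell and Servedio (2010) gain a factor $\log^{2/3}n$ in the degree lower bound for circuits of depth three. Bouland et al. (2017) prove lower bounds for gapped majorities, and Diakonikolas et al. (2025) obtain the exponent $1/3$ for agnostic learning of disjunctions. We borrow from this literature throughout. To our knowledge, it does not give the joint dependence on size, accuracy and no-purchase probability obtained here.

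**Our contribution.** We keep the formula of Chung et al. but treat its parameters as free real numbers, subject to the predicted probabilities being nonnegative. We measure error in total variation, and take $\varepsilon\le1/50$ and $L=\min\{\ln(1/\varepsilon),n\}$. Table 1 gives the number of attempts that is necessary and sufficient in the worst case. All implied constants in the table are absolute.

**Table 1. Attempts needed for error $\varepsilon$ on all assortments**

| True model | Formula | Attempts |
|---|---|---|
| Any random utility model | Re-scaled, nonnegative parameters | $\Theta(n)$ |
| Any random utility model | Not re-scaled, real parameters | $\Theta(\sqrt{nL})$ |
| Any random utility model | Re-scaled, real parameters | $\Theta(n^{1/3}L^{2/3})$ |
| Mixed logit, no-purchase probability $\ge\delta$ in each segment ($\delta\le\frac12$) | Re-scaled, real parameters | $\Theta(\min\{L/\sqrt\delta,\,n^{1/3}L^{2/3}\})$ |

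The last two rows are our main result. Their lower bound holds even for a surrogate that is only required to order assortments whose revenues differ by more than $2\varepsilon$. We also show that replacing monomials by any other features, fixed before the choice model is known, reduces the logarithm of their number by at most a logarithmic factor. In this sense the re-scaled multi-attempt model is nearly the best linear-fractional family.

The upper bound adapts the method of Klivans and Servedio to a distribution over rankings. The main new work is in the lower bound. We arrange blocks of products according to an error-correcting code, which produces the factor $L^{2/3}$. We then realize the construction with logit segments whose no-purchase probabilities stay above $\delta$.

## 2. Choice Approximation Models

Let $\mathcal N=\{1,\dots,n\}$ be the products and let $0$ be the no-purchase option. We identify an assortment $S$ with its indicator $x\in\{0,1\}^n$, and write $S_0=S\cup\{0\}$ and $\bar S=\mathcal N\setminus S$. A *random utility model* is a distribution over strict rankings of $\mathcal N\cup\{0\}$. The choice probability $\pi(i,S)$ is the probability that $i$ ranks first in $S_0$. A *mixed logit* with $M$ segments is the special case
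$$\pi(i,S)=\sum_{m=1}^M\theta_m\frac{u_{im}}{u_m(S_0)},\qquad u_m(S_0)=\sum_{j\in S_0}u_{jm},$$
where $\theta$ is a probability vector, $u_{0m}>0$ and $u_{im}\ge0$.

For $\delta>0$, let $\mathcal M(n,\delta)$ contain the mixed logits, with any finite number of segments, in which $u_{0m}\ge\delta\,u_m(\mathcal N\cup\{0\})$ for every $m$. Let $\mathcal M(n,0)$ contain all random utility models. Throughout, $0\le\delta\le1/2$, $0<\varepsilon\le1/50$, and
$$L=\min\{\ln(1/\varepsilon),\,n\},\qquad \kappa=L\cdot\min\{\delta^{-1/2},\,(n/L)^{1/3}\},$$
with $0^{-1/2}=\infty$. The *error* of an approximation $\hat\pi$ is
$$\max_S\ \frac12\sum_{i\in S_0}|\hat\pi(i,S)-\pi(i,S)|.$$

### 2.1. Multi-Attempt Model

A *$k$-attempt model* has the form
$$\hat\pi_k(i,S)=\sum_{T\subseteq\bar S,\ |T|\le k-1}\lambda_{Ti},\qquad i\in S_0 .$$
Chung et al. take $\lambda_{Ti}$ to be the probability that $T$ is exactly the set of options preferred to $i$. With that choice, $n+1$ attempts are exact. We allow any real $\lambda_{Ti}$.

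Equivalently, $\hat\pi_k(i,S)=P_i(x)$ for arbitrary polynomials $P_i$ of degree at most $k-1$. To recover the parameters, set $x_i=1$ and expand $P_i$ multilinearly in the variables $1-x_j$.

We first construct a polynomial that picks out the first available entry of a list. It is a summable version of the small-error approximations of Kahn et al. (1996) and Buhrman et al. (1999).

**Lemma 1.** *For all integers $t,m\ge1$ there is a polynomial $g\ge0$ of degree $O(\sqrt{tm}+m)$ with $g(0)=1$ and $\sum_{s=1}^t g(s)\le2e^{-2m}$.*

*Proof.* For odd $h$, put $s=t\sin^2\vartheta$ and $F_h(s)=\sin(h\vartheta)/(h\sin\vartheta)$. This is a polynomial in $s$ of degree $(h-1)/2$. It satisfies $F_h(0)=1$ and $F_h(s)^2\le t/(h^2s)$ on $(0,t]$. Let $h$ and $h'$ be the least odd integers with $h\ge e\sqrt{t/m}$ and $h'\ge\sqrt t$. Define
$$g(s)=\Big[F_{h'}(s)^2\,F_h(s)^{2m}\prod_{j=1}^m(1-s/j)\Big]^2 .$$
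The degree is $2(h'-1+mh)$, and $g$ vanishes at $1,\dots,m$. For an integer $s$ with $m<s\le t$, the three factors in the bracket have absolute values at most $1/s$, $(m/(e^2s))^m$ and $\binom{s-1}{m}\le(es/m)^m$. Hence $g(s)\le e^{-2m}/s^2$, and summing gives the claim. ■

Given a list $j_1,\dots,j_{a+1}$ of options with $a\le t$, we define its *scores* as follows. Entry $j_p$ receives $g(x_{j_1}+\dots+x_{j_{p-1}})$, and options outside the list receive zero. On any assortment, the available entries receive $g(0),g(1),g(2),\dots$ in order. Thus the first available entry receives $1$, and the other available entries together receive at most $2e^{-2m}$.

**Proposition 1.** *Without re-scaling, $\Theta(\sqrt{nL})$ attempts are necessary and sufficient to approximate every random utility model with error at most $\varepsilon$.*

*Proof.* If $L=n$, use the exact model for the upper bound. Otherwise, truncate each ranking after option $0$ and average its scores, taking $t=n$ and $m=\lceil L\rceil$.

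For the lower bound, take one ranking with $0$ last. Then $P_0$ approximates the indicator of $x=0$ within $2\varepsilon$. Approximating this indicator within $\eta\in[2^{-n},1/3]$ requires degree $\Omega(\sqrt{n\ln(1/\eta)})$ (Buhrman et al. 1999), and smaller $\eta$ cannot require less. ■

### 2.2. Re-scaled Multi-Attempt Model

A *re-scaled $k$-attempt model* is
$$\hat\pi_k^R(i,S)=\frac{\hat\pi_k(i,S)}{\sum_{j\in S_0}\hat\pi_k(j,S)},$$
where we require nonnegative numerators and a positive denominator for every $S$.

We will use one elementary fact. If a nonnegative vector is within $\ell_1$ distance $\varepsilon$ of a probability vector, normalization moves it by at most $\varepsilon$ in $\ell_1$. The normalized vector is therefore within $\varepsilon$ in total variation.

**Theorem 1.** *Every model in $\mathcal M(n,\delta)$ has a re-scaled $k$-attempt approximation, with real parameters, that has error at most $\varepsilon$ and $k=O(\kappa)$.*

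*Proof.* If $L=n$, then $\kappa=n$ and the exact model suffices. So assume $L=\ln(1/\varepsilon)<n$. We give one construction for each term in $\kappa$.

*The bound $O(L/\sqrt\delta)$.* Let $\delta>0$ and normalize each segment to total weight one, so that $u_m(S_0)\in[\delta,1]$. With $T_k$ the Chebyshev polynomial, define a polynomial $p$ of degree $k-1$ by
$$1-zp(z)=T_k\Big(\frac{1+\delta-2z}{1-\delta}\Big)\Big/T_k\Big(\frac{1+\delta}{1-\delta}\Big).$$
On $[\delta,1]$, the right side has absolute value at most
$$2\Big(\frac{1-\sqrt\delta}{1+\sqrt\delta}\Big)^k\le2e^{-2k\sqrt\delta}.$$
This is at most $\varepsilon$ for some $k=O(L/\sqrt\delta)$. Then $P_i=\sum_m\theta_mu_{im}\,p(u_m(S_0))$ is nonnegative and has relative error at most $\varepsilon$. Normalization gives the claim.

*The bound $O(n^{1/3}L^{2/3})$.* Fix any random utility model. Put $\eta=\varepsilon/3$ and $t=\lceil n^{2/3}L^{1/3}\rceil\le n$. Take $g$ from Lemma 1 with $m=O(L)$ and $2e^{-2m}\le\eta$. We build a decision tree and convert it into a list of rules, as in Bshouty (1996), Blum (1992) and Klivans and Servedio (2004).

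**Step 1: Shortening the rankings.** A node of the tree records a set $Q$ of inspected products and the subset $F\subseteq Q$ found to be offered. At this node, the *anchor* of a ranking is its best option in $F\cup\{0\}$. Its *open list* consists of the uninspected products above the anchor, in order. Call the ranking *long* if its open list has at least $t$ entries.

The node is a leaf if long rankings have probability at most $\eta$. Otherwise, by averaging, some uninspected product lies among the first $t$ open entries for at least a fraction $t/n$ of the probability of long rankings. Inspect that product and branch on whether it is offered.

Open lists only shrink along a branch, and the process ends after at most $n$ inspections. Each answer "offered" multiplies the probability of long rankings by at most $1-t/n$. Hence every leaf $v$ satisfies
$$|F_v|\le(n/t)\ln(1/\eta)+1 .$$

**Step 2: Scores at a leaf.** For each ranking that is not long at $v$, take the scores of its open list followed by its anchor. Give long rankings zero scores. Let $G_{v,i}(x)$ be the expected score of option $i$. These polynomials are nonnegative, and $\sum_{i\in S_0}G_{v,i}(x)\le1+\eta\le2$ for every $S$.

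If $S$ reaches $v$, each customer chooses the first available entry of her open list followed by her anchor. The unwanted scores contribute at most $\eta$, and so do the long rankings. Therefore
$$\sum_{i\in S_0}|G_{v,i}(x)-\pi(i,S)|\le2\eta .$$

**Step 3: Selecting the leaf by re-scaling.** Number the leaves $1,2,\dots$ in depth-first order, visiting the branch "offered" first. The leaf $v$ reached by $S$ is the first leaf with $F_v\subseteq S$. Indeed, an earlier leaf separates from $v$ by declaring offered a product that is not in $S$. Put $\rho=\eta/3$ and
$$P_i(x)=\sum_{v'}\rho^{v'}\Big(\prod_{j\in F_{v'}}x_j\Big)G_{v',i}(x).$$
If $S$ reaches $v$, earlier leaves contribute nothing. Later leaves contribute at most $2\rho/(1-\rho)\le\eta$ to $\rho^{-v}\sum_{i\in S_0}P_i(x)$. So $(\rho^{-v}P_i(x))_{i\in S_0}$ is within $3\eta=\varepsilon$ of $\pi(\cdot,S)$ in $\ell_1$. Re-scaling cancels the factor $\rho^{-v}$, and the error is at most $\varepsilon$.

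Finally, the degree is $O(nL/t+\sqrt{tL}+L)=O(n^{1/3}L^{2/3})$. ■

### 2.3. Segments and Signs

Real parameters also extend the exactness result for MNL to every finite mixture. Negative parameters cannot be avoided if we want few attempts.

**Proposition 2.** *(i) Every mixed logit with $M$ segments is exactly a re-scaled $M$-attempt model with real parameters. (ii) For $n\ge3$, there is a mixture of two rankings for which any re-scaled $k$-attempt model with nonnegative parameters and error at most $1/50$ has $k>(n-1)/12$.*

*Proof.* For (i), take $P_i=\sum_m\theta_mu_{im}\prod_{m'\ne m}u_{m'}(S_0)$. These polynomials have degree at most $M-1$, and their sum over $S_0$ is $\prod_mu_m(S_0)$.

For (ii), mix the rankings $1,\dots,n,0$ and $n,\dots,1,0$ equally, and suppose $k\le(n-1)/12$. Let $v_i=\hat\pi_k(i,\{i\})=\sum_T\lambda_{Ti}$, where $T$ ranges over sets not containing $i$. Accuracy on singletons gives $v_i>0$.

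Draw a uniformly random triple $A$ of products. Given $i\in A$, each such $T$ meets $A$ with probability at most $2(k-1)/(n-1)$. Hence
$$\mathbb E\sum_{i\in A}\big(1-\hat\pi_k(i,A)/v_i\big)\le\frac{6(k-1)}{n-1}\le\frac12 .$$
The summands are nonnegative. So some triple $A=\{i<j<l\}$ has $\hat\pi_k(j,A)\ge v_j/2\ge\hat\pi_k(j,\{i,j\})/2$. Also $\hat\pi_k(i,A)\le\hat\pi_k(i,\{i,j\})$.

The predicted odds of $j$ against $i$ are at least $0.48/0.52$ on $\{i,j\}$, and hence at least $0.46$ on $A$. But no customer chooses $j$ from $A$, so these odds are at most $0.02/0.48$. This is a contradiction. ■

## 3. Assortment Optimization

### 3.1. Optimization Formulation

Let $r_i\in[0,1]$ be the revenue of product $i$, and let $R(S)=\sum_{i\in S}r_i\pi(i,S)$. A re-scaled $k$-attempt model replaces $R$ by
$$\frac{N(x)}{D(x)}=\frac{\sum_{i\in\mathcal N}r_ix_iP_i(x)}{P_0(x)+\sum_{i\in\mathcal N}x_iP_i(x)} .$$
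Both $N$ and $D$ have degree at most $k$. Introducing one variable per monomial gives a mixed integer linear fractional program, in which the choice model enters only through the objective coefficients. If the model has error at most $\varepsilon$, then $|N/D-R|\le\varepsilon$. Maximizing $N/D$ therefore loses at most $2\varepsilon$ under any constraints.

One might hope for a smaller surrogate that predicts poorly but still leads to good decisions, or one built from better features than monomials. The next theorem limits both possibilities.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal F$ be either*

*(a) the space of polynomials in $x$ of degree at most $c\kappa$, or*

*(b) any linear space of real functions of $S$ with dimension at most $e^{c\kappa}$.*

*Then there are a mixed logit in $\mathcal M(n,\delta)$ and revenues in $[0,1]$ such that, for all $N,D\in\mathcal F$ with $D>0$, some assortments $S,S'$ satisfy*
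$$R(S)>R(S')+2\varepsilon\qquad\text{and}\qquad\frac{N(S)}{D(S)}\le\frac{N(S')}{D(S')} .$$

A re-scaled model with error at most $\varepsilon$ never misorders such a pair. Combining Theorem 1 with part (a) gives our main result.

**Corollary 1.** *The least $k$ for which re-scaled $k$-attempt models with real parameters approximate every model in $\mathcal M(n,\delta)$ with error at most $\varepsilon$ is $\Theta(\kappa)$.*

The formulation from Theorem 1 uses $\exp(O(\kappa\ln(en/\kappa)))$ features, while part (b) requires $\exp(\Omega(\kappa))$. We prove Theorem 2 in the next two subsections.

### 3.2. Two Families of Assortments That Are Hard to Separate

Fix an integer $d\ge1$ and put $b=8d^2$. A *block* is a set of $b$ products. It is *empty* if none of them is offered. Our first lemma is the dual form of an argument of Nisan and Szegedy (1994).

**Lemma 2.** *Let $U$ be the uniform distribution on the nonempty subsets of a block. There are distributions $\alpha,\beta$ on subsets of the block with $\alpha(\emptyset)=1/2$, $\beta(\emptyset)=0$ and $\beta\ge U/4$, under which every monomial in at most $d$ variables has the same mean.*

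*Proof.* Let $p$ be a univariate polynomial of degree at most $d$ with $|p|\le1$ on $\{1,\dots,b\}$. Put $H=\max_{[0,b]}|p|$. Markov's inequality for polynomials gives $|p'|\le2d^2H/b=H/4$ on $[0,b]$. Hence $H\le1+H/4$, and in particular $|p(0)|\le2$.

By linear programming duality, there are reals $\gamma_1,\dots,\gamma_b$ with $\sum_s|\gamma_s|\le2$ such that $p(0)=\sum_s\gamma_sp(s)$ for all $p$ of degree at most $d$. Taking $p=1$ shows that the positive part of $\gamma$ has some mass $\omega\le3/2$ and the negative part has mass $\omega-1$.

Spread the mass at $s$ evenly over the subsets of size $s$, obtaining nonnegative measures $\gamma^+$ and $\gamma^-$. The mean of a monomial in $j$ variables over subsets of size $s$ is $\binom sj/\binom bj$, a polynomial of degree $j$ in $s$. So $\gamma^+$ agrees, on monomials in at most $d$ variables, with the sum of $\gamma^-$ and a unit mass at $\emptyset$. Add $(2-\omega)U$ to both measures and divide by two. ■

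The next lemma allows us to remove rare events without changing low-order moments. Its argument is as in Austrin and Håstad (2011).

**Lemma 3.** *Suppose $\mathcal G\subseteq\{0,1\}^m$ has uniform probability greater than $1-9^{-k}/4$. Then some distribution supported on $\mathcal G$ gives every polynomial of degree at most $k$ its uniform mean.*

*Proof.* Otherwise, a separating hyperplane gives a polynomial $p$ of degree at most $k$ that has uniform mean zero and is negative on $\mathcal G$. Bonami's inequality states that $\mathbb Ep^4\le9^k(\mathbb Ep^2)^2$ (see O'Donnell 2014). With Hölder's inequality it gives $\|p\|_2\le3^k\|p\|_1$. Also,
$$\|p\|_1=2\,\mathbb E[p\,\mathbf 1_{p>0}]\le2\|p\|_2\Pr(p>0)^{1/2}.$$
Thus $\Pr(p>0)\ge9^{-k}/4$, a contradiction. ■

We next choose the code. We identify a word $w\in\{0,1\}^\ell$ with the set of its nonzero positions.

**Lemma 4.** *Let $\ell=1$ or $\ell\ge256$, and put $\Delta=\lfloor\ell/2000\rfloor$. There are reals $\psi_w$, $w\in\{0,1\}^\ell$, such that:*

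1. *$\sum_w|\psi_w|=1$ and $\psi_0\le-2^{-\ell}$;*
2. *$\sum_w\psi_wp(w)=0$ for every polynomial $p$ of degree at most $\Delta$;*
3. *if $\psi_w>0>\psi_{w'}$, then $|w|\ge7\ell/16$ and $|w\cap w'|\le2|w|/3$.*

*Proof.* For $\ell=1$, take $\psi_1=1/2$ and $\psi_0=-1/2$.

For $\ell\ge256$, choose words greedily so that all pairwise Hamming distances lie in $[7\ell/16,9\ell/16]$. By Hoeffding's inequality, each choice excludes at most a fraction $2e^{-\ell/128}$ of all words. We obtain at least $e^{\ell/128}/2$ words.

This number exceeds $(2000e)^{\ell/2000}$, which bounds the dimension $\sum_{j\le\Delta}\binom\ell j$ of the polynomials of degree at most $\Delta$. Hence a nonzero $\psi$ supported on these words satisfies property 2. Translate all words modulo two so that the largest $|\psi_w|$ occurs at $w=0$. Translation preserves distances and degrees. Multiplying by a suitable constant then gives property 1.

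All nonzero words in the support now have size in $[7\ell/16,9\ell/16]$. For $w,w'$ as in property 3,
$$2|w\cap w'|=|w|+|w'|-|w\triangle w'|\le|w|+\ell/8\le9|w|/7 . \qquad ■$$

Now take $\ell$ groups, each containing $B=20000d$ disjoint blocks. This uses $n'=\ell Bb=160000\,\ell d^3$ products. Let $W=\{w:\psi_w>0\}$, which is nonempty by property 2. For $w\in W$, let $f_w(x)$ be the fraction of empty blocks among those in the groups of $w$. Define
$$\mathcal S^+=\{x:\max_{w\in W}f_w(x)\ge0.48\},\qquad\mathcal S^-=\{x:\max_{w\in W}f_w(x)\le0.38\}.$$
Put $k=(\Delta+1)d$, so that $\ell d/2000\le k\le\ell d$.

**Lemma 5.** *There is a function $\Psi:\{0,1\}^{n'}\to\mathbb R$ with $\sum_x|\Psi(x)|\le1$ such that:*

1. *$\sum_x\Psi(x)p(x)=0$ for every polynomial $p$ of degree at most $k$;*
2. *$\Psi$ is positive only on $\mathcal S^+$ and negative only on $\mathcal S^-$;*
3. *$|\Psi(x)|\ge2^{-n'}e^{-28000\ell d}$ for all but a fraction $e^{-k}$ of the points $x$.*

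*Proof.* Call a set $E$ of blocks *small* if $|E|\le\ell B/100$. For a small $E$ and a word $w$, define a distribution $\mu_{w,E}$ on assortments. Blocks in $E$ are empty. The other blocks are independent, with law $\alpha$ in the groups of $w$ and law $\beta$ elsewhere.

**Step 1: Cancelling moments.** The mean of a monomial under $\mu_{w,E}$ is a product over blocks. By Lemma 2, a factor can depend on $w$ only if its block contains more than $d$ of the monomial's variables. For a monomial of degree at most $k$, there are at most $\Delta$ such blocks. Its mean thus depends on at most $\Delta$ coordinates of $w$. Lemma 4 gives
$$\sum_w\psi_w\,\mathbb E_{\mu_{w,E}}p=0\qquad\text{whenever }\deg p\le k. \tag{1}$$

**Step 2: Restricting the supports.** Under $\mu_{w,E}$, let $Z$ record which blocks of law $\alpha$ are empty. Its coordinates are independent fair bits, and it determines all the empty blocks.

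If $\psi_w>0$, then $\mathbb Ef_w\ge1/2$. If $\psi_w<0$, then every $w'\in W$ has
$$\mathbb Ef_{w'}\le\frac13+\frac{\ell B/100}{7\ell B/16}<0.36$$
by Lemma 4. Each of these fractions is an average of at least $7\ell B/16$ independent indicators. By Hoeffding's inequality, it deviates from its mean by $0.02$ in a given direction with probability at most $e^{-7\ell d}$.

So $x$ lies in $\mathcal S^+$ when $\psi_w>0$, and in $\mathcal S^-$ when $\psi_w<0$, except on an event determined by $Z$. This event has probability at most $2^\ell e^{-7\ell d}<9^{-k}/4$.

Use Lemma 3 to change the law of $Z$ so that it avoids this event. Keep the conditional law of $x$ given $Z$, and call the result $\nu_{w,E}$. A monomial of degree at most $k$ involves at most $k$ blocks, so its conditional mean has degree at most $k$ in $Z$. Hence (1) still holds with $\nu$ in place of $\mu$. For $w=0$ there are no bits, and $\nu_{0,E}=\mu_{0,E}$.

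**Step 3: Averaging.** Let $\xi_E$ be the probability that the set of empty blocks of a uniformly random $x$ is exactly $E$. Define
$$\Psi=\sum_{E\text{ small}}\xi_E\sum_{w:\,\psi_w\ne0}\psi_w\,\nu_{w,E}.$$
The norm bound and properties 1 and 2 follow from Steps 1 and 2. Positive and negative terms never cancel, because $\mathcal S^+$ and $\mathcal S^-$ are disjoint.

If the set $E$ of empty blocks of $x$ is small, then $\beta\ge U/4$ gives
$$|\Psi(x)|\ge|\psi_0|\,\xi_E\,\mu_{0,E}(x)\ge2^{-\ell}4^{-\ell B}2^{-n'}\ge2^{-n'}e^{-28000\ell d}.$$
For uniform $x$, each block is independently empty with probability $2^{-b}<1/200$. By Hoeffding's inequality, $E$ fails to be small with probability at most $e^{-\ell B/20000}\le e^{-k}$. ■

### 3.3. Hard Mixed Logit Instances

We now construct customers whose revenue separates the two families. Say that a model has *gap* $\Gamma$ if its revenue on one of $\mathcal S^+,\mathcal S^-$ always exceeds its revenue on the other by at least $\Gamma$. We allow one additional product $*$, which is offered in all these assortments.

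**Lemma 6.** *(i) For $\ell=1$, there is a mixed logit in $\mathcal M(n',1/(153d^2))$ with $B$ segments and gap $1/20$. (ii) For $\ell\ge256$, there is a mixed logit in $\mathcal M(n'+1,1/(2d^2))$ with gap greater than $2e^{-4000\ell}$. In both cases the revenues lie in $[0,1]$.*

*Proof.* For (i), set all revenues to one and use one equally likely segment per block. The segment gives weight $1$ to no purchase, weight $19$ to each product in its block, and zero to all others. Its no-purchase probability is at least $1/(1+152d^2)$. Moreover, $f_1\le1-R\le f_1+1/20$. Hence $R\le0.52$ on $\mathcal S^+$ and $R\ge0.57$ on $\mathcal S^-$.

For (ii), put $t=8\ell$, $J=256t$ and $a_j=j/(16J)$ for $j=1,\dots,J$. Partial fractions give
$$\phi(y):=\prod_{j=1}^J\frac1{1+a_jy}=\sum_{j=1}^J\frac{c_j}{1+a_jy},\qquad c_j=\prod_{l\ne j}\frac j{j-l}.$$
The coefficients satisfy
$$C:=\sum_j|c_j|\le\sum_j\frac{J^{J-1}}{(j-1)!\,(J-j)!}\le(2e)^J .$$

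Give $*$ revenue $1$ and every block product revenue $1/8$. A customer's segment is drawn as follows.

- Draw $w\in W$ uniformly. Then draw $t$ blocks independently and uniformly from the groups of $w$.
- Independently draw $j$ with probability $|c_j|/C$. Starting from zero weights, each draw of a block adds $a_j/t$ to the weight of every product in it.
- If $c_j>0$, set $(u_0,u_*)=(3/4,1/4)$. If $c_j<0$, set $(u_0,u_*)=(1,0)$.

Every segment has no-purchase probability at least $(3/4)/(1+b/16)\ge1/(2d^2)$.

Let $y$ be the average number of offered products in the $t$ drawn blocks. The offered block products have total weight $a_jy$, so the segment's expected revenue is
$$\frac18+\frac{\operatorname{sign}(c_j)}{8(1+a_jy)} .$$
Averaging over segments gives
$$R=\frac18+\frac1{8C|W|}\sum_{w\in W}\Phi_w,\qquad\Phi_w=\mathbb E[\phi(y)\mid w].$$

Suppose that $v$ of the $t$ draws are nonempty blocks. Then $y\ge v/t$. Using $\ln(1+z)\ge z/2$ on $[0,1]$ and $\sum_ja_j\ge J/32$, we get $\phi(y)\le e^{-vJ/(64t)}=e^{-4v}$. Also $\phi(y)=1$ when $v=0$, and $\phi(y)>0$ always. Therefore
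$$f_w^{\,t}\le\Phi_w\le(f_w+e^{-4})^t\le(f_w+0.02)^t .$$
On $\mathcal S^+$, the sum of the $\Phi_w$ is at least $0.48^t$. On $\mathcal S^-$, it is at most $2^\ell\,0.4^t\le0.48^t/2$, since $(5/6)^8<1/4$. The gap is thus at least
$$\frac{0.48^t}{16\cdot2^\ell(2e)^J}>2e^{-4000\ell}. \qquad ■$$

To handle arbitrary features, we follow the method of Razborov and Sherstov (2010). It uses two published facts, in which $\|\cdot\|$ denotes the spectral norm.

**Fact 1** (Razborov and Sherstov 2010). *Let $A$ be a nonzero real matrix with $s$ entries, all but $h$ of which have absolute value at least $\gamma>0$. Any matrix with the same strict sign as $A$ at every nonzero entry of $A$ has rank at least $\gamma s/(\|A\|\sqrt s+\gamma h)$.*

**Fact 2** (Sherstov 2011). *Let $\Psi:\{0,1\}^{n'}\to\mathbb R$ and let $q\ge2$ be an integer. Index rows by $(V,\sigma)\in\{1,\dots,q\}^{n'}\times\{0,1\}^{n'}$ and columns by $z\in\{0,1\}^{n'\times q}$. Let $A$ have entries $\Psi\big((z_{jV_j}\oplus\sigma_j)_{j\le n'}\big)$, and let $s$ be its number of entries. Then*
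$$\|A\|=\sqrt s\,\max_T|\hat\Psi(T)|\,q^{-|T|/2},\qquad\hat\Psi(T)=2^{-n'}\sum_x\Psi(x)(-1)^{\sum_{j\in T}x_j}.$$

*Proof of Theorem 2.* First fix $\ell$ and $d$, and take a model from Lemma 6 with gap greater than $2\varepsilon$. Suppose that $N/D$ strictly and correctly orders every pair whose revenues differ by more than $2\varepsilon$. Then some threshold $\tau$ strictly separates its values on $\mathcal S^+$ and $\mathcal S^-$. Consequently,
$$\text{one of }\pm(N-\tau D)\text{ is positive on }\mathcal S^+\text{ and negative on }\mathcal S^-. \tag{2}$$

**Step 1: Polynomials.** If $N$ and $D$ have degree at most $k$, the function in (2) has positive inner product with $\Psi$, by properties 2 and 3 of Lemma 5. This contradicts property 1.

**Step 2: Arbitrary features.** Form the matrix $A$ of Fact 2 from $\Psi$. By Lemma 5, $\|A\|\le\sqrt s\,2^{-n'}q^{-k/2}$. Every point $x$ occurs equally often as an argument of $\Psi$ in $A$. Fact 1 therefore bounds the rank of any matrix with the signs of $A$ from below by
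$$\big(e^{28000\ell d}q^{-k/2}+e^{-k}\big)^{-1}.$$
Since $\ell d\le2000k$, we can fix an absolute constant $q$ that makes this bound at least $e^k/2>e^{k/4}$.

Now take products $(j,a,\zeta)$ with $j\le n'$, $a\le q$ and $\zeta\in\{0,1\}$, together with $*$. Give $(j,a,\zeta)$ the revenue of product $j$ in Lemma 6. To column $z$, associate the assortment
$$S_z=\{(j,a,z_{ja}):j\le n',\ a\le q\}\cup\{*\}.$$
To row $(V,\sigma)$, associate the model of Lemma 6 in which $(j,V_j,1\oplus\sigma_j)$ plays the role of $j$ and the other copies have weight zero. This product belongs to $S_z$ exactly when $z_{jV_j}\oplus\sigma_j=1$.

Suppose that the model of every row admits a correctly ordering ratio from $\mathcal F$. By (2), each row then has a function in $\mathcal F$ whose values at the assortments $S_z$ match the signs of that row's nonzero entries. These values form a matrix of rank at most $\dim\mathcal F$. Hence $\dim\mathcal F>e^{k/4}$.

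**Step 3: Choice of parameters.** Both steps use at most $2qn'+1\le C_0\ell d^3$ products, for an absolute constant $C_0\ge4000$. Any remaining products receive weight zero and are not offered. It suffices to choose admissible $\ell$ and $d$ with $k=\Omega(\kappa)$.

If $L\ge256C_0$, take
$$\ell=\lfloor L/C_0\rfloor,\qquad d=\big\lfloor\min\{(2\delta)^{-1/2},(n/L)^{1/3}\}\big\rfloor\ge1 .$$
Then $C_0\ell d^3\le n$, $\delta\le1/(2d^2)$ and $e^{-4000\ell}\ge e^{-L}\ge\varepsilon$. So Lemma 6(ii) applies, and $k\ge\ell d/2000=\Omega(\kappa)$.

If $L<256C_0$, take $\ell=1$ and
$$d=\big\lfloor\min\{(153\delta)^{-1/2},(n/C_0)^{1/3}\}\big\rfloor .$$
When $d\ge1$, Lemma 6(i) applies because $1/20>2\varepsilon$, and $k=d=\Omega(\kappa)$.

When $d=0$, $\kappa$ is bounded by an absolute constant. For small enough $c$, the space $\mathcal F$ then has dimension at most one, so $N/D$ is constant. An MNL with $u_1=u_0$, all other weights zero and $r_1=1$ has assortments with revenues $0$ and $1/2$, which settles this case. ■

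The simpler instance in Lemma 6 also settles two familiar classes at fixed accuracy.

**Corollary 2.** *Fix $\varepsilon\le1/50$, and allow constants to depend on $\varepsilon$. The worst-case number of attempts needed by a re-scaled model with real parameters is $\Theta(\min\{M,n^{1/3}\})$ for mixed logits with at most $M$ segments. It is $\Theta(n^{1/3})$ for Markov chain models.*

*Proof.* The upper bounds follow from Theorem 1 and Proposition 2(i), since Markov chain models are random utility models (Berbeglia 2016).

For mixed logits, apply Step 1 above to Lemma 6(i), using the largest $d$ with $20000d\le M$ and $160000d^3\le n$. If there is no such $d\ge1$, the claimed lower bound is a constant and is trivial.

For Markov chains, drop the condition involving $M$. Let a customer start at the first product of a uniformly random block, move through that block in order, and then leave. With unit revenues, $R=1-f_1$. The gap is $1/10$, and Step 1 applies again. ■

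## 4. Concluding Remarks

For general random utility models and fixed accuracy, re-scaling reduces the number of attempts from order $\sqrt n$ to order $n^{1/3}$, provided that the parameters may be negative. No other fixed set of features improves the exponent of $n$ in the logarithm of the formulation size. When $\delta\ge(L/n)^{2/3}$, on the other hand, the Chebyshev construction attains the optimal order before any re-scaling.

Our results have several limits. The parameters in Theorem 1 are computed from the true model and are not the observed first- and second-choice frequencies. In the tree construction they span a very wide numerical range, and the guarantee is additive rather than relative. The constants in Theorem 2 are very large, so it does not conflict with good performance at small $k$ on particular instances. Finally, Theorem 2(b) concerns features fixed in advance. Features tailored to the choice model can be far fewer, because every random utility model is close to a mixture of polynomially many rankings (Chierichetti et al. 2021).

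It remains open whether the cube-root order can be reached with coefficients of moderate size, and whether the logarithmic gap in the exponent for arbitrary features can be closed.
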